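# Noisy Gradient Descent Has Nearly the Risk of SGD, Beyond Least Squares and for All Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiplicative SGD (MSGD) reweights a large batch at random so that its gradient noise has the covariance of small batch SGD. Wu et al. (2020) proved that on least squares the two averaged algorithms obey a common risk bound $C_1/n+C_2/n^2$. We bound the *difference* of the two risks, for linear predictors with non-quadratic losses. The difference is smaller than a common risk bound by a factor of order $\eta\sqrt{\|\Sigma\|_{\rm op}\operatorname{tr}\Sigma/b}$, where $\eta$ is the step size, $b$ is the small batch size and $\Sigma$ is the second moment matrix of the inputs. This holds at every iteration and for step sizes up to a constant multiple of $1/\operatorname{tr}\Sigma$. The constants do not depend on the dimension, the condition number of $\Sigma$ or the large batch size. We show that the dependence on $\eta$ and $b$ is optimal, and that the conclusion fails if nothing but the covariance of the weights is controlled.

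## 1 Introduction

The noise in stochastic gradient descent (SGD) affects which solution it finds. Wu et al. (2020) asked whether the distribution class of this noise matters once its covariance is fixed. Their experiments suggest that it does not. Their Theorem 1 supports this for online least squares: averaged MSGD and averaged SGD both have excess risk at most $C_1/n+C_2/n^2$, whatever the large batch size.

A shared upper bound does not show that two risks are close. Least squares is also special, because its second moments obey a closed recursion. For other losses the higher moments of the noise enter at every step, and their effect might accumulate. We therefore ask:

*On a non-quadratic problem, how much can the noise class change the risk over an arbitrarily long run?*

Earlier work answers this in three regimes.

**Least squares.** The $O(1/n)$ rate for averaged constant step SGD is due to Bach and Moulines (2013). It has been sharpened for mini-batches (Jain et al., 2018) and made dimension-free (Zou et al., 2021; Zhao et al., 2026). These analyses rely on the linearity of the gradient.

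**Small steps.** A diffusion with the SGD covariance approximates SGD with weak error $O(\eta^2)$ for $O(1/\eta)$ iterations (Li et al., 2017). Cerrai et al. (2026) give a finite-time result of this order in Hilbert space. Feng et al. (2020) and Li and Wang (2022) obtain estimates for all time, and Dieuleveut et al. (2020) and Seo (2026) describe the stationary law. These long-time results use exponential contraction, so their constants depend on the smallest Hessian eigenvalue.

The closest work on MSGD itself is by Bhattacharya and Jiang (2021). They bound its squared Wasserstein distance to a diffusion by $O(\eta)$, with constants depending on the horizon and the dimension. Without strong convexity they need $b\ge3^n$, or $b\ge n^2$ for nonnegative weights.

**High dimension.** Collins-Woodfin et al. (2023) compare SGD on generalized linear models with a diffusion at step sizes of order $1/\operatorname{tr}\Sigma$. They assume Gaussian data and reach $O(d\log d)$ iterations. Gheissari and Jagannath (2025) study universality of such limits in the data distribution, over $O(d)$ iterations.

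To our knowledge, no earlier comparison for non-quadratic losses is uniform in the horizon, the dimension and the condition number together.

**Contributions.**

1. We prove such a comparison (Theorem 1). The gap between the risks is a small multiple of a risk bound that reduces to $C_1/n+C_2/n^2$ for the square loss. The multiple tends to zero when the step size does. It also tends to zero at a fixed value of $\eta\operatorname{tr}\Sigma$ when the effective rank grows, even for $b=1$.
2. We extend the comparison to unregularized logistic regression over any polynomial horizon (Corollary 1).
3. We show that the gap has the right order in $\eta$ and $b$, and that a condition on the weights beyond their covariance is necessary (Proposition 2).

## 2 The gradient noise of MSGD

Let $(x,y)$ be a sample with $x\in\mathbb R^d$. Consider the risk $f(\theta)=\mathbb E\,\ell(x^T\theta,y)$, assumed finite, with minimizer $\theta_*$. Primes denote derivatives of $\ell$ in its first argument. Let $\Sigma=\mathbb E[xx^T]$. By restricting to its range we assume $\Sigma\succ0$.

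**Multiplicative SGD.** Start from a deterministic $\theta_0$. Each iteration draws $B$ fresh samples and, independently, a fresh sampling vector $\mathcal W=(w_1,\dots,w_B)^T$. The update is

$$\theta_{m+1}=\theta_m-\eta\sum_{r=1}^Bw_r\,\ell'(x_r^T\theta_m,y_r)\,x_r .$$

We study the excess risk of the averaged iterate,

$$\mathcal R_n(\mathcal W)=\mathbb Ef(\bar\theta_n)-f(\theta_*),\qquad \bar\theta_n=\frac1n\sum_{m=0}^{n-1}\theta_m .$$

Small batch SGD is the case $B=b$ with $\mathcal W_{\rm sgd}=\mathbf 1/b$.

**Sampling noise.** Call $\mathcal W$ *$b$-matched* if $\sum_rw_r=1$ almost surely and $\mathbb E\|\mathcal W\|^2=1/b$. Wu et al. assume

$$\mathbb E\mathcal W=\frac{\mathbf 1}{B},\qquad \operatorname{Var}\mathcal W=\frac{B-b}{bB(B-1)}\Big(I-\frac1B\mathbf 1\mathbf 1^T\Big).\tag{1}$$

This implies that $\mathcal W$ is $b$-matched, as one sees by computing $\operatorname{Var}(\mathbf 1^T\mathcal W)$ and the trace. One example satisfying (1) is the *spike* vector

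$$\mathcal W_{\rm sp}=(1-\omega)\frac{\mathbf 1}B+\omega\,\mathbf e,\qquad \omega=\sqrt{\frac{B-b}{b(B-1)}},$$

where $\mathbf e$ is a uniformly chosen coordinate vector. Its norm is always $b^{-1/2}$.

**Gradient noise.** The noise of one step is the random field

$$\xi(\theta)=\sum_rw_r\big(\ell'(x_r^T\theta,y_r)x_r-\nabla f(\theta)\big).$$

The next statement is elementary. It makes exact the second moment heuristic of Wu et al.

**Proposition 1.** *If $\mathcal W$ is $b$-matched, then $\xi(\theta)$ is centered and has covariance $b^{-1}\operatorname{Var}[\ell'(x^T\theta,y)x]$, whenever the latter is finite. For the square loss with $\mathbb E\|x\|^4+\mathbb E\|yx\|^2<\infty$, we have $\mathcal R_n(\mathcal W)=\mathcal R_n(\mathcal W_{\rm sgd})$ for all $\eta$ and $n$.*

The proof is in Appendix A.1. Every bound on the expected risk of least squares SGD therefore holds unchanged for MSGD, under the same assumptions on the data and the step size.

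## 3 Theoretical study

Write $|u|=(u^T\Sigma u)^{1/2}$ and $|u|_*=(u^T\Sigma^{-1}u)^{1/2}$. Let $\|\cdot\|$ be the Euclidean or Frobenius norm, and let $\|Z\|_p=(\mathbb E\|Z\|^p)^{1/p}$. Fix $\alpha\in(0,1]$, $\kappa\ge1$ and $\nu=56/\alpha$. We assume that $\ell(\cdot,y)\in C^4$ and that, for all $\theta$ and $u$,

$$|\ell''|\le1,\quad|\ell'''|\le M,\quad|\ell''''|\le M^2,\quad\nabla^2f(\theta)\succeq\alpha\Sigma;\tag{$\mathcal A_1$}$$

$$\|x^Tu\|_\nu\le\kappa|u|,\qquad\|\ell'(x^T\theta_*,y)\,x^Tu\|_\nu\le\sigma|u|;\tag{$\mathcal A_2$}$$

$$\|\mathcal W\|_\nu\le\kappa/\sqrt b.\tag{$\mathcal A_3$}$$

**Remark.** Assumption $(\mathcal A_1)$ measures curvature relative to $\Sigma$, whose eigenvalues may be arbitrarily small. Its last part holds whenever $\ell''\ge\alpha$, but the individual losses need not be convex. Assumption $(\mathcal A_2)$ allows misspecified models, dependent coordinates and polynomial tails.

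Assumption $(\mathcal A_3)$ holds for $\mathcal W_{\rm sgd}$ and $\mathcal W_{\rm sp}$ with $\kappa=1$. It also holds, uniformly in $B$, when $\mathcal W-\mathbf 1/B$ is a vector of i.i.d. standardized entries with a finite $\nu$-th moment, projected onto $\mathbf 1^\perp$ and scaled to satisfy (1). This includes Gaussian MSGD. Negative weights are allowed.

Let $\lambda=\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma$, and set

$$T=\operatorname{tr}\Sigma,\qquad D=\|\theta_0-\theta_*\|,\qquad s=\sigma+|\theta_0-\theta_*|,$$

$$\gamma=\frac{\eta T}{b},\qquad\delta=\eta\sqrt{\frac{\lambda T}{b}},\qquad d_n=\sum_i\min\{1,\eta n\lambda_i\}\le d .$$

Our risk bound has a bias term, a variance term and a term due to the nonlinearity:

$$\mathcal E_n=\min\Big\{\frac{D^2}{\eta n},\frac{|\theta_0-\theta_*|_*^2}{(\eta n)^2}\Big\}+\frac{s^2d_n}{bn}+M^2\Big(\gamma s^2+\frac{D^2}{\eta n}\Big)^2 .$$

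**Theorem 1.** *Let $\mathcal W$ be $b$-matched and assume $(\mathcal A_1)$–$(\mathcal A_3)$. There are $c,C>0$, depending only on $\alpha$ and $\kappa$, such that if $\eta T\le c$, then for every $n\ge1$,*

$$\mathcal R_n(\mathcal W)\le C\,\mathcal E_n,\tag{2}$$

$$\big|\mathcal R_n(\mathcal W)-\mathcal R_n(\mathcal W_{\rm sgd})\big|\le C\,Ms\,\delta\;\mathcal E_n .\tag{3}$$

The proof is in Appendix A.2. Inequality (2) gives

$$\mathcal R_n(\mathcal W)\le \frac{C_1}{n}+\frac{C_2}{n^2}+2CM^2s^4\gamma^2,$$

with constants free of $B$. For $M=0$ this is the rate of Wu et al. For $M>0$ the last term cannot be removed (Section 4.2).

Inequality (3) is the main result. In terms of the effective rank $r_{\rm eff}=T/\lambda$,

$$\delta=\frac{\eta T}{\sqrt{b\,r_{\rm eff}}} .$$

For example, take isotropic inputs, $b=1$, bounded $Ms$ and the largest permitted step size. Then changing the noise class moves the risk by $O(d^{-1/2}\mathcal E_n)$, for all $n$.

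The proof is a Lindeberg replacement argument (see Chatterjee, 2006). It cannot use exponential forgetting, because $\lambda_d$ may be tiny, and bounding the $n$ replacement errors separately by energy estimates loses a power of $n$. We instead represent all these errors along one random trajectory. Their sum then satisfies a single adapted linear recursion, which we control by estimates averaged over time.

## 4 Case studies

### 4.1 Logistic regression

The logistic loss has the curvature required by $(\mathcal A_1)$ only on bounded sets. This is enough for every polynomial horizon.

**Corollary 1.** *Let $\ell(z,y)=\log(1+e^{-yz})$ with $y=\pm1$, and let $\mathcal W$ be $b$-matched. Suppose that $|\theta_*|,|\theta_0|\le\rho$, and that for all $p\ge2$ and all $u$,*

$$\|x^Tu\|_p\le\kappa\sqrt p\,|u|,\qquad\|\mathcal W\|_p\le\kappa\sqrt{p/b}.$$

*Define $\mathcal E_n$ with $M=s=1$. For each $N\ge1$ there are $c,C>0$, depending only on $\kappa,\rho,N$, such that $\eta T\le c$ and $n\le\gamma^{-N}$ imply*

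$$\mathcal R_n(\mathcal W)\le C\mathcal E_n,\qquad|\mathcal R_n(\mathcal W)-\mathcal R_n(\mathcal W_{\rm sgd})|\le C(\delta+\gamma^N)\,\mathcal E_n .$$

The proof is in Appendix A.3.

### 4.2 A problem on which the noise class is visible

Let $d=1$, $x\equiv1$ and $\ell(z,y)=\varphi(z)-yz$, where

$$\varphi'(z)=\frac z2+\frac{1-\cos z}4 .$$

Fix a bounded $y$ with $\mathbb Ey=0$ and $\mathbb Ey^2=\mathbb Ey^3=1$, and start at $\theta_0=\theta_*=0$. Then $(\mathcal A_1)$ and $(\mathcal A_2)$ hold with $\alpha=1/4$, $M=1$ and constant $\sigma$. Here $\gamma=\eta/b$, $\delta=\eta/\sqrt b$ and $\lim_n\mathcal E_n\asymp\gamma^2$. Write $\mathcal R_\infty=\lim_n\mathcal R_n$.

**Proposition 2.** *There are $\eta_0,b_0,c_0>0$ such that the following hold for $\eta\le\eta_0$, $b\ge b_0$ and $B\ge2b$.*

*(a) $\mathcal R_\infty(\mathcal W_{\rm sgd})\asymp\gamma^2$, and $\mathcal R_\infty(\mathcal W_{\rm sgd})-\mathcal R_\infty(\mathcal W_{\rm sp})\ge c_0\,\delta\gamma^2$.*

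*(b) Some $\mathcal W$ satisfying (1) has $\mathcal R_\infty(\mathcal W)\le2(b/B)^2\,\mathcal R_\infty(\mathcal W_{\rm sgd})$.*

The proof is in Appendix A.4. By (a), the bound (3) has the optimal order in both $\eta$ and $b$. By (b), condition (1) alone permits a relative gap of order one, however small $\eta$ is. So $(\mathcal A_3)$ cannot simply be dropped.

## 5 Discussion

**The price of nonlinearity.** Theorem 1 needs more moments than the least squares theory, and its range of step sizes does not grow with $b$. For the square loss, Proposition 1 has neither restriction. We have not optimized $\nu$.

**What is not proved.** The gap in (3) is measured against $\mathcal E_n$. It controls the ratio of the two risks on instances where $\mathcal R_n\asymp\mathcal E_n$, such as the example above for large $n$. We do not know whether the factor $r_{\rm eff}^{-1/2}$ is optimal. Deep networks are outside our assumptions.

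## 6 Conclusion

For linear predictors with smooth losses and curvature comparable to $\Sigma$, matched sampling vectors with controlled moments give nearly the same risk as small batch SGD. The agreement lasts for all time and does not deteriorate with the dimension or the conditioning. The remaining effect of the noise class has relative order $\eta/\sqrt b$, and this order is attained.

## A Proofs omitted from the main paper

### A.1 Proof of Proposition 1

Given $\mathcal W$, the summands of $\xi(\theta)$ are independent and centered. Hence $\operatorname{Var}\xi(\theta)=\mathbb E\|\mathcal W\|^2\operatorname{Var}[\ell'x]$.

For the square loss, $\nabla f$ is affine in $\theta$ and this covariance is a polynomial of degree at most two. The first two moments of the pair $(\theta_m,\sum_{j<m}\theta_j)$ therefore obey a closed recursion, which is the same for all $b$-matched vectors. These moments determine $\mathcal R_n$. ∎

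### A.2 Proof of Theorem 1

Translate so that $\theta_*=0$ and $f(\theta_*)=0$. Let $q$ be the least odd integer with $q\ge5/\alpha$, and let $q'=q/(q-1)$. Then $8q\le\nu$ and $q'\le4/3$. Constants in $\lesssim$ depend only on $\alpha,\kappa,q$. We take $\eta T$ small in terms of these, and in particular $\eta\lambda\le1/2$.

For matrices put $|U|=\|\Sigma^{1/2}U\|$ and $|U|_*=\|\Sigma^{-1/2}U\|$. A bar, or $\operatorname{avg}$, denotes the average over $m=0,\dots,n-1$. For a nonnegative sequence let

$$[\![g]\!]_p=(\operatorname{avg}\mathbb Eg_m^p)^{1/p}.$$

For a sequence of vectors or matrices let $[\![U]\!]_p=[\![\,|U|\,]\!]_p$.

Besides Riesz–Thorin interpolation, we use two standard inequalities.

- Martingale differences in a Hilbert space satisfy $\|\sum_j\zeta_j\|_p^2\le C_p\sum_j\|\zeta_j\|_p^2$ for $p\ge2$. This follows from Burkholder's square function inequality (Burkholder, 1991) and Minkowski's inequality.
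- For symmetric $A$ and $P\succeq0$, we have $\operatorname{tr}(APA)^q\le\operatorname{tr}(A^{2q}P^q)$ (Lieb and Thirring, 1976).

#### Moments of the noise

By $(\mathcal A_1)$, $(\mathcal A_2)$ and Hölder's inequality,

$$\alpha\Sigma\preceq\nabla^2f\preceq\Sigma,\qquad|\mathrm D^j\nabla f(\theta)[u_1,\dots,u_j]|_*\lesssim M^{j-1}\prod_i|u_i|\quad(j=2,3).\tag{4}$$

For i.i.d. variables $G_r$ independent of $\mathcal W$, conditioning on $\mathcal W$ gives

$$\Big\|\sum_rw_r(G_r-\mathbb EG_r)\Big\|_{2q}\lesssim\|\mathcal W\|_{2q}\|G_1\|_{2q}.$$

Hence, for $j=1,2,3$,

$$\begin{aligned}\|u^T\xi(\theta)\|_{2q}&\lesssim b^{-1/2}(\sigma+|\theta|)\,|u|,\\ \|u^T\mathrm D^j\xi(\theta)[u_1,\dots,u_j]\|_{2q}&\lesssim b^{-1/2}M^{j-1}|u|\prod_i|u_i|.\end{aligned}\tag{5}$$

All these fields are centered, and $\mathrm D\xi$ is symmetric.

Say that a centered random matrix $\zeta$ has *size $g$ in $L^p$* if $\|\zeta^Tu\|_p\le b^{-1/2}g|u|$ for all $u$. For $p\ge2$, Minkowski's inequality shows that the squared sizes of the columns may be added. It also gives, for deterministic $G$,

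$$\|G\zeta\|_p^2\le b^{-1}g^2\operatorname{tr}(G\Sigma G^T).\tag{6}$$

In particular, $\mathrm D\xi(\theta)U$ has size $\lesssim|U|$, and $\mathrm D\xi(\theta)$ has size $\lesssim\sqrt T$.

#### Interpolation along one trajectory

At each step $m$, draw a noise field $\xi^0_m$ for $\mathcal W_{\rm sgd}$ and a noise field $\xi_m^1$ for $\mathcal W$. Independently draw a label $(i_m,S_m)\in\{0,1\}\times[0,\sqrt3]$. Put $\xi_m=\xi_m^{i_m}$ and run

$$\theta_{m+1}=\theta_m-\eta\,\mathsf g_m(\theta_m),\qquad\mathsf g_m=\nabla f+S_m\xi_m .$$

Fix $\iota\in\{0,1\}$. Let $\mu_0$ be the point mass at $(\iota,1)$, and let $\mu_1$ be uniform on $\{0,1\}\times[0,\sqrt3]$. Both laws have $\mathbb ES^2=1$. Let the labels be i.i.d. with law $(1-t)\mu_0+t\mu_1$, and put $R(t)=\mathbb Ef(\bar\theta_n)$.

The value $R(0)$ is one of the two risks in (3), and $R(1)$ does not depend on $\iota$. So (3) follows by integration once we prove

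$$|R'(t)|\lesssim t^{-3/4}\,\varepsilon\,\mathcal E_n\quad(0<t<1),\qquad\varepsilon:=Ms\delta .\tag{7}$$

Let $\Psi_k(i,S)$ be the expectation of $f(\bar\theta_n)$ when the $k$-th label is set to $(i,S)$. The function $R$ is a polynomial, and

$$R'(t)=\sum_k\int\Psi_k\,d(\mu_1-\mu_0).$$

We may differentiate $\Psi_k$ three times in $S$ under the expectation. Indeed, $\sup_\theta\|\mathsf g_m(\theta)\|/(1+\|\theta\|)$ and $\sup_\theta\|\mathrm D^j\mathsf g_m(\theta)\|$, for $j=1,2,3$, are bounded for all labels by independent variables $\Gamma_m\ge1$ with finite fourth moments. By the chain rule, $f(\bar\theta_n)$ and its first three derivatives are at most $C'\prod_m\Gamma_m^4$. Here $C'$ is finite and may depend on all parameters.

At $S=0$ the trajectory is independent of the fields of step $k$. By Proposition 1, $\partial_S\Psi_k(i,0)=0$, and neither $\Psi_k(i,0)$ nor $\partial_S^2\Psi_k(i,0)$ depends on $i$. The Taylor terms of degree at most two therefore integrate to zero against $\mu_1-\mu_0$. What remains is

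$$\int\Psi_k\,d(\mu_1-\mu_0)=\sum_{i=0}^1\int_0^{\sqrt3}\chi(i,u)\,\partial_S^3\Psi_k(i,u)\,du,$$

where

$$\chi(i,u)=\frac12\int\mathbf 1_{\{i'=i\}}(S-u)_+^2\,d(\mu_1-\mu_0)(i',S),\qquad|\chi|\le\frac32 .$$

Away from $S=1$ the label has density $t/(2\sqrt3)$. Define

$$a_k=\frac{2\sqrt3}{t}\,\chi(i_k,S_k)\mathbf 1_{\{S_k\ne1\}}.$$

Then

$$R'(t)=\mathbb E\sum_ka_k\,\partial_{S_k}^3f(\bar\theta_n),\qquad\mathbb E|a_k|\lesssim1,\qquad\mathbb E|a_k|^q\lesssim t^{1-q}.\tag{8}$$

All the derivatives in (8) are evaluated on the same trajectory.

From now on, $\mathbb E_m$ conditions on the steps before $m$. *Adapted* means determined by those steps. Sizes of step-$m$ quantities are understood conditionally on those steps. Write

$$H_m=\nabla^2f(\theta_m),\qquad X_m=S_m\mathrm D\xi_m(\theta_m),\qquad A_m=I-\eta(H_m+X_m),\qquad s_m=\sigma+|\theta_m| .$$

#### Estimates averaged over time

**Lemma 1.** *Let $2\le p\le2q$, $Z_0=0$ and $Z_{m+1}=(I-\eta\Sigma)Z_m-\eta\zeta_m$, where the $\zeta_m$ are martingale differences of adapted size $g_m$ in $L^p$. Then $[\![Z]\!]_p\lesssim\sqrt\gamma\,[\![g]\!]_p$.*

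*Proof.* Apply the martingale inequality to each row in an eigenbasis of $\Sigma$, and sum by Minkowski's inequality:

$$\big\|\,|Z_m|\,\big\|_p^2\lesssim\sum_{j<m}\Big(\frac{\eta^2}b\sum_i\lambda_i^2(1-\eta\lambda_i)^{2(m-1-j)}\Big)\|g_j\|_p^2 .$$

The convolution kernel has total mass at most $\gamma$. Young's inequality in $\ell^{p/2}$ finishes the proof. ∎

The next lemma is deterministic. It compares with an earlier iterate, as in Shamir and Zhang (2013), on the intervals of a rising sun decomposition.

**Lemma 2.** *Let $\alpha\Sigma\preceq\nabla^2F\preceq\Sigma$ and $\min F=F(0)=0$. Suppose $Y_{m+1}=Y_m-\eta(\nabla F(Y_m)+e_m)$, and put $\psi_m=(F(Y_m)-F(Y_0))_+$. Then for $r>1$,*

$$\sum_{m<n}F(Y_m)\le\frac{\|Y_0\|^2}\eta+\frac1\alpha\sum_{m<n}|e_m|_*^2,\qquad\sum_{m<n}\psi_m^r\le\Big(\frac r\alpha\Big)^r\sum_{m<n}|e_m|_*^{2r}.$$

*Proof.* Put $h=Y_{m+1}-Y_m$. For any $z$,

$$F(Y_{m+1})-F(z)\le\nabla F(Y_m)^T(Y_{m+1}-z)+\tfrac12|h|^2-\tfrac\alpha2|Y_m-z|^2 .$$

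Substitute $\nabla F(Y_m)=-h/\eta-e_m$. Then use $|h|^2\le\|h\|^2/(2\eta)$ and

$$|e_m^T(Y_{m+1}-z)|\le\tfrac\alpha2|Y_m-z|^2+\tfrac12|h|^2+\tfrac1\alpha|e_m|_*^2 .$$

This gives

$$F(Y_{m+1})-F(z)\le\frac{\|Y_m-z\|^2-\|Y_{m+1}-z\|^2}{2\eta}+\frac{|e_m|_*^2}\alpha.\tag{9}$$

Summing with $z=0$ proves the first claim, since $F(Y_0)\le\|Y_0\|^2/(2\eta)$.

For the second claim, fix $\tau>0$. Let $\{k+1,\dots,l\}$ be a maximal run of indices below $n$ on which $\psi_m>\tau$. Since $\psi_0=0$, we have $k\ge0$ and $F(Y_k)\le F(Y_0)+\tau$. Sum (9) over this run with $z=Y_k$, and then sum over the runs:

$$\sum_m(\psi_m-\tau)_+\le\frac1\alpha\sum_{m\ge1}|e_{m-1}|_*^2\mathbf 1_{\{\psi_m>\tau\}} .$$

Multiplying by $r(r-1)\tau^{r-2}$ and integrating in $\tau$ gives

$$\sum_m\psi_m^r\le\frac r\alpha\sum_{m\ge1}|e_{m-1}|_*^2\,\psi_m^{r-1}.$$

Hölder's inequality concludes. ∎

**Lemma 3.** *Let $\Theta=\operatorname{avg}|\theta_m|^2$ and $\Delta=\gamma s^2+D^2/(\eta n)$. For all $t\in[0,1]$,*

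$$[\![\theta]\!]_{2q}\lesssim|\theta_0|+\sqrt\gamma\,s,\qquad[\![s_m]\!]_{2q}\lesssim s,\qquad\|\Theta\|_q\lesssim\Delta .$$

*Proof.* Define $Z$ as in Lemma 1 with $\zeta_m=S_m\xi_m(\theta_m)$. Then $Y=\theta-Z$ satisfies the recursion of Lemma 2 with $F=f$ and

$$e_m=\nabla f(Y_m+Z_m)-\nabla f(Y_m)-\Sigma Z_m,\qquad|e_m|_*\le|Z_m| .$$

The two lemmas give

$$[\![\theta]\!]_{2q}\lesssim|\theta_0|+[\![Z]\!]_{2q},\qquad[\![Z]\!]_{2q}\lesssim\sqrt\gamma\,(\sigma+[\![\theta]\!]_{2q}).$$

These norms are finite by (5) and induction. As $\gamma$ is small, we obtain the first two claims and $[\![Z]\!]_{2q}\lesssim\sqrt\gamma\,s$. The first part of Lemma 2 gives $\Theta\lesssim D^2/(\eta n)+\operatorname{avg}|Z_m|^2$, which proves the third claim. ∎

We also need slightly more than square integrability for the linearized recursion. We obtain it by the perturbation argument of Meyers (1963).

**Lemma 4.** *Let $2\le p\le2q'$, $U_0=0$ and $U_{m+1}=A_mU_m-\eta(h_m+\zeta_m)$. Suppose that $h_m$ and $g_m$ are adapted, that $|h_m|_*\le g_m$, and that the $\zeta_m$ are martingale differences of size $g_m$ in $L^p$. Then $[\![U]\!]_p\lesssim[\![g]\!]_p$.*

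*Proof.* Consider the map $e\mapsto Y$ defined by $Y_0=0$ and $Y_{m+1}=(I-\eta\Sigma)Y_m-\eta e_m$, from $\ell^p(|\cdot|_*)$ to $\ell^p(|\cdot|)$.

For $p=2$ its norm is at most $1$, because in each eigendirection it is a convolution of mass at most $1$. For $p=4$ its norm is at most $2$, by Lemma 2 with $F=\frac12|\cdot|^2$, $\alpha=1$ and $r=2$. Both bounds hold for complex matrices, by taking direct sums of copies of $\Sigma$. Riesz–Thorin interpolation bounds the norm by $2^{2/q}\le e^{\alpha/2}$ for $2\le p\le2q'$.

Write $U=Y+Z$, where $e_m=(H_m-\Sigma)U_m+h_m$ and $Z$ is driven as in Lemma 1 by $X_mU_m+\zeta_m$. Since $|(H_m-\Sigma)U_m|_*\le(1-\alpha)|U_m|$,

$$[\![U]\!]_p\le e^{\alpha/2}\big((1-\alpha)[\![U]\!]_p+[\![g]\!]_p\big)+C\sqrt\gamma\,\big([\![U]\!]_p+[\![g]\!]_p\big).$$

If $[\![g]\!]_p$ is finite, so is $[\![U]\!]_p$, by induction. Since $e^{\alpha/2}(1-\alpha)\le e^{-\alpha/2}$ and $\gamma$ is small, the terms in $U$ can be moved to the left. ∎

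#### Moments of $A_m$

Put $\hat H=H_m+X_m$. By (4)–(6), conditionally on the past, $\|\hat H\|_{2q}\lesssim T$ and $\|\hat Hu\|_{2q}\lesssim\sqrt T|u|$. Since $u^T\hat H^{2j}u\le\|\hat H\|^{2j-2}\|\hat Hu\|^2$, Hölder's inequality gives

$$\mathbb E_m\hat H^{2j}\preceq CT^{2j-1}\Sigma\qquad(1\le j\le q).$$

Now apply the scalar inequality $(1-z)^{2j}\le1-2jz+C(z^2+z^{2q})$ to $\eta\hat H$. For small $\eta T$ we get

$$\mathbb E_mA_m^{2j}\preceq I-\alpha\eta\Sigma\qquad(1\le j\le q).\tag{10}$$

#### Moments of the first derivatives

Let $J_m^k,K_m^k,L_m^k$ be the first three derivatives of $\theta_m$ in $S_k$. They vanish for $m\le k$. At the next step,

$$J_{k+1}^k=v_k:=-\eta\xi_k(\theta_k),\qquad K_{k+1}^k=L_{k+1}^k=0 .$$

For $m>k$, with derivatives of $\mathsf g_m$ taken at $\theta_m$,

$$\begin{aligned}J_{m+1}^k&=A_mJ_m^k,\\K_{m+1}^k&=A_mK_m^k-\eta\,\mathrm D^2\mathsf g_m[J_m^k,J_m^k],\\L_{m+1}^k&=A_mL_m^k-3\eta\,\mathrm D^2\mathsf g_m[J_m^k,K_m^k]-\eta\,\mathrm D^3\mathsf g_m[J_m^k,J_m^k,J_m^k].\end{aligned}\tag{11}$$

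The last two equations also hold for $m\le k$. Define the adapted sequences $\Lambda_j$ and the number $\Xi$ by

$$\Lambda_{j,m}=\sum_k|a_k|\,|J_m^k|^j,\qquad\Xi=\mathbb E\sum_k|a_k|\big(\operatorname{avg}_m|J_m^k|^2\big)^2 .$$

**Lemma 5.** *For $0<t\le1$,*

$$[\![\Lambda_{2j}]\!]_1\lesssim\gamma\,\delta^{2j-2}s^{2j}\quad(j=1,2,3),\qquad\Xi\lesssim\delta^2s^4\frac{d_n}{bn},\tag{12}$$

$$[\![\Lambda_2]\!]_q\lesssim t^{-1}\gamma s^2,\qquad[\![\Lambda_4]\!]_{q'}\lesssim t^{-1/2}\gamma\,\delta^2s^4 .\tag{13}$$

*Proof of (12).* Jensen's inequality gives $\|Au\|^{2j}\le\|u\|^{2j-2}u^TA^{2j}u$ for symmetric $A$. So (10) telescopes to

$$\mathbb E_l\sum_{m\ge l}\|J_m^k\|^{2j-2}|J_m^k|^2\le\frac{\|J_l^k\|^{2j}}{\alpha\eta}\qquad(l>k).\tag{14}$$

Conditioning on the label and using (6), we have

$$\mathbb E|a_k|\|v_k\|^{2j}\lesssim(\eta\gamma)^j\,\mathbb Es_k^{2j}.$$

The first bound follows from (14) with $l=k+1$ and Lemma 3, because $|u|^2\le\lambda\|u\|^2$ and $\delta^2=\eta\gamma\lambda$.

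We bound $\Xi$ in two ways. By Jensen's inequality, $\Xi\le[\![\Lambda_4]\!]_1\lesssim\gamma\delta^2s^4$. Alternatively, expand the square and apply (14) with $j=1$ and then with $j=2$:

$$\mathbb E_{k+1}\Big(\sum_m|J_m^k|^2\Big)^2\le\frac2{\alpha\eta}\,\mathbb E_{k+1}\sum_m|J_m^k|^2\|J_m^k\|^2\le\frac{2\|v_k\|^4}{(\alpha\eta)^2}.$$

This gives $\Xi\lesssim\gamma^2s^4/n=\gamma\delta^2s^4/(\eta\lambda n)$. The claim follows from

$$\gamma\min\Big\{1,\frac1{\eta\lambda n}\Big\}\le\frac{d_n}{bn}.$$

*Proof of (13).* Let $P_m=\sum_k|a_k|J_m^k(J_m^k)^T$. Then $P_0=0$ and

$$P_{m+1}=A_mP_mA_m+|a_m|v_mv_m^T .$$

Define $\varrho_m\ge0$ by $T\varrho_m^q=\operatorname{tr}(\Sigma P_m^q)$. By Jensen's inequality, $\Lambda_{2,m}=\operatorname{tr}(\Sigma P_m)\le T\varrho_m$. We use $\operatorname{tr}P_m^q$ as a Lyapunov function.

For $G\succeq0$ and any vector $u$,

$$\operatorname{tr}(G+uu^T)^q\le\operatorname{tr}G^q+2^q\big(u^TG^{q-1}u+\|u\|^{2q}\big).\tag{15}$$

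To see this, expand the power. A word with $r\ge1$ factors $uu^T$ has trace $\prod_{l=1}^ru^TG^{i_l}u$, where $\sum_li_l=q-r$. Define $\beta$ by $u^TG^{q-1}u=\|u\|^2\beta^{q-1}$. By Jensen's inequality, this trace is at most

$$\|u\|^{2r}\beta^{q-r}\le\|u\|^2\max\{\beta,\|u\|^2\}^{q-1},$$

which proves (15).

We apply (15) with $G=A_mP_mA_m$. The middle term needs care, because $A_m$ and $v_m$ are dependent. Condition on the past and on the current label, and drop the index $m$ from $A,P,v,\varrho$. If $\varrho=0$, the term vanishes. Otherwise put

$$Q=P+\varrho I,\qquad j=\frac{q-1}2,\qquad\Gamma=\max_{0\le i\le j}\|Q^iAQ^{-i}\|_{\rm op}.$$

Minkowski's and Jensen's inequalities give $\operatorname{tr}(\Sigma Q^l)\le T(2\varrho)^l$ for $0\le l\le q$. By (6) and $H_m^2\preceq\lambda\Sigma$, it follows that $\|Q^i\hat H\|_{2q}\lesssim T\varrho^i$ for $i\le j$. As $\|Q^{-i}\|_{\rm op}\le\varrho^{-i}$, we obtain $\|\Gamma\|_{2q}\lesssim1$.

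For $i<j$ we have $\|Q^iAPAu\|\le\Gamma^2\|Q^{i+1}u\|$. Iterating this, and then using Hölder's inequality and (6), gives

$$\mathbb E\big[v^T(APA)^{q-1}v\big]\le\|\Gamma\|_{2q}^{2q-2}\,\|Q^jv\|_{2q}^2\lesssim\frac{\eta^2s_m^2}b\,T\varrho^{q-1}.$$

Now average over the label using (8), and bound $\operatorname{tr}(APA)^q$ by the Lieb–Thirring inequality and (10). The result is

$$\mathbb E_m\operatorname{tr}P_{m+1}^q\le\operatorname{tr}P_m^q-\alpha\eta T\varrho_m^q+C\eta T\,\frac{\eta s_m^2}b\,\varrho_m^{q-1}+Ct^{1-q}(\eta T)^q\Big(\frac{\eta s_m^2}b\Big)^q .$$

By Young's inequality and $\eta T\le1$, the right side is at most

$$\operatorname{tr}P_m^q-\tfrac\alpha2\eta T\varrho_m^q+Ct^{-q}\eta T\,(\eta s_m^2/b)^q .$$

Summing over $m$ and using Lemma 3 gives $[\![\varrho]\!]_q\lesssim t^{-1}\eta s^2/b$. This proves the first bound in (13).

Finally, $\Lambda_4\le(\Lambda_2\Lambda_6)^{1/2}$. Therefore

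$$[\![\Lambda_4]\!]_{q'}\le[\![\Lambda_4]\!]_{4/3}\le[\![\Lambda_2]\!]_2^{1/2}[\![\Lambda_6]\!]_1^{1/2}\lesssim t^{-1/2}\gamma\delta^2s^4.\qquad∎$$

#### Moments of the second and third derivatives

Let $\mathbf J_m$ and $\mathbf K_m$ be the matrices whose $k$-th columns are $|a_k|^{1/2}J_m^k$ and $|a_k|^{1/2}K_m^k$. Let $\mathbf L_m=\sum_ka_kL_m^k$. All three are adapted, because only $k<m$ contributes.

By (4), (5) and (11), $\mathbf K$ satisfies the hypotheses of Lemma 4 with $g\lesssim M\Lambda_4^{1/2}$. Hence

$$[\![\mathbf K]\!]_{2q'}^2+M^2[\![\Lambda_4]\!]_{q'}\lesssim t^{-1/2}\varepsilon^2\gamma s^2 .\tag{16}$$

Likewise, $\mathbf L$ satisfies them with

$$g_m\lesssim\sum_k|a_k|\big(M|J_m^k||K_m^k|+M^2|J_m^k|^3\big)\le M\Lambda_{2,m}^{1/2}\big(|\mathbf K_m|+M\Lambda_{4,m}^{1/2}\big).$$

Since $\frac1{2q}+\frac1{2q'}=\frac12$, Hölder's inequality, (13) and (16) give

$$(\mathbb E|\bar{\mathbf L}|^2)^{1/2}\le[\![\mathbf L]\!]_2\lesssim t^{-3/4}\,\varepsilon\,M\gamma s^2\le t^{-3/4}\,\varepsilon\,\mathcal E_n^{1/2}.\tag{17}$$

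#### Averaging

Following Polyak and Juditsky (1992), we linearize around $H_*=\nabla^2f(0)$. Suppose

$$U_{m+1}=U_m-\eta(H_*U_m+r_m+\zeta_m),$$

where $U_0$ is deterministic and the $\zeta_m$ are martingale differences of size $g_m$ in $L^2$. With $G_j=H_*^{-1}(I-(I-\eta H_*)^j)$,

$$\bar U=\frac{G_nU_0}{\eta n}-\frac1n\sum_{m<n}G_{n-1-m}(r_m+\zeta_m).$$

For $j\le n$, the ordered eigenvalues of $H_*G_j$ lie in $[0,\min\{1,\eta n\lambda_i\}]$, because $H_*\preceq\Sigma$. Together with $\Sigma\preceq H_*/\alpha$, this gives

$$|G_jr|\lesssim|r|_*,\qquad|G_nu|^2\lesssim\eta n\|u\|^2,\qquad\operatorname{tr}(\Sigma G_j\Sigma G_j)\lesssim d_n .$$

Write $r_m^k$ for the columns of $r_m$. Orthogonality of martingale differences and (6) yield

$$\mathbb E|\bar U|^2\lesssim\min\Big\{\frac{\|U_0\|^2}{\eta n},\frac{|U_0|_*^2}{(\eta n)^2}\Big\}+\mathbb E\sum_k\big(\operatorname{avg}|r_m^k|_*\big)^2+\frac{d_n}{bn}[\![g]\!]_2^2 .\tag{18}$$

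We apply (18) three times.

*The iterates.* For $U=\theta$ we have $|r_m|_*\lesssim M|\theta_m|^2$ and $g_m\lesssim s_m$. By Lemma 3,

$$\mathbb E|\bar\theta_n|^2\lesssim\mathcal E_n\qquad(0\le t\le1).\tag{19}$$

At $t=0$ this proves (2), since $f\le\frac12|\cdot|^2$.

*The first derivatives.* For $U=\mathbf J$ take $r_m=(H_m-H_*)\mathbf J_m$. The martingale difference is $X_m\mathbf J_m$ plus the new column $|a_m|^{1/2}\xi_m(\theta_m)$, which is centered given the label. Thus $g_m^2\lesssim\Lambda_{2,m}+s_m^2$. Since $|(H_m-H_*)u|_*\lesssim M|\theta_m||u|$, Cauchy–Schwarz in $m$ gives

$$\mathbb E|\bar{\mathbf J}|^2\lesssim M^2\|\Theta\|_2[\![\Lambda_2]\!]_2+\frac{s^2d_n}{bn}\lesssim t^{-1}\mathcal E_n .\tag{20}$$

Here we used $\gamma s^2\le\Delta$ and $M^2\Delta^2\le\mathcal E_n$.

*The second derivatives.* For $U=\mathbf K$ we have

$$|r_m^k|_*\lesssim M|a_k|^{1/2}\big(|\theta_m||K_m^k|+|J_m^k|^2\big),\qquad g_m^2\lesssim|\mathbf K_m|^2+M^2\Lambda_{4,m}.$$

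By (12), $M^2\Xi\lesssim\varepsilon^2\mathcal E_n$. Together with (16) and Lemma 3, this gives

$$\mathbb E|\bar{\mathbf K}|^2\lesssim M^2\|\Theta\|_q[\![\mathbf K]\!]_{2q'}^2+M^2\Xi+\frac{d_n}{bn}\,t^{-1/2}\varepsilon^2\gamma s^2\lesssim t^{-1/2}\varepsilon^2\mathcal E_n .\tag{21}$$

#### Combining the estimates

By the chain rule, with derivatives of $f$ taken at $\bar\theta_n$,

$$\partial_{S_k}^3f(\bar\theta_n)=\nabla f^T\bar L^k+3\nabla^2f[\bar J^k,\bar K^k]+\nabla^3f[\bar J^k,\bar J^k,\bar J^k].$$

Insert this in (8). Then use (4), Cauchy–Schwarz and $|\bar J^k|^2\le\operatorname{avg}|J_m^k|^2$ to obtain

$$|R'(t)|\lesssim\big(\mathbb E|\bar\theta_n|^2\;\mathbb E|\bar{\mathbf L}|^2\big)^{1/2}+\big(\mathbb E|\bar{\mathbf J}|^2\big)^{1/2}\big(\mathbb E|\bar{\mathbf K}|^2+M^2\Xi\big)^{1/2}.$$

By (17) and (19)–(21), both terms are $\lesssim t^{-3/4}\varepsilon\mathcal E_n$. This is (7), and Theorem 1 follows. ∎

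### A.3 Proof of Corollary 1

Constants here depend on $\kappa,\rho,N$.

**Local curvature.** By the Cauchy–Schwarz and Chebyshev inequalities,

$$\mathbb E\big[(x^Tu)^2\mathbf 1_{\{|x^T\theta|>8\kappa^2|\theta|\}}\big]\le\tfrac12|u|^2 .$$

The function $\ell''$ is positive, does not depend on $y$, and decreases in $|z|$. Hence

$$\nabla^2f(\theta)\succeq\tfrac12\ell''(8\kappa^2|\theta|)\,\Sigma .$$

By convexity, $f(\theta)-f(\theta_*)\gtrsim|\theta-\theta_*|$ whenever $|\theta-\theta_*|\ge1$. Also $f$ is $1$-Lipschitz for $|\cdot|$. So there is $\rho_1=\rho_1(\kappa,\rho)$ with

$$\{f\le f(\theta_0)+1\}\subset\{|\theta-\theta_*|\le\rho_1-1\}.$$

**A modified problem.** Choose a smooth convex function $\phi$ that vanishes on $(-\infty,\rho_1^2]$ and has $\phi'=1$ on $[\rho_1^2+1,\infty)$. Let

$$\tilde f(\theta)=f(\theta)+\phi(|\theta-\theta_*|^2),$$

and run the iteration with drift $\nabla\tilde f$ and the original noise fields.

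After multiplying the reference matrix $\Sigma$ by a constant, (4) and (5) hold for this problem, with $M$ and $s$ of order one and with any fixed $q$. Appendix A.2 uses only these bounds, the equality of the noise covariances, and the domination by the $\Gamma_m$. It works for every odd $q\ge5/\alpha$ for which (5) holds. So (2) and (3) hold for the modified problem. Take such a $q$ with $q\ge5N+4$.

**Removing the modification.** Decompose the modified iterate as $Y_m+Z_m$, as in Lemma 3. That proof and Lemma 2 give

$$[\![Z]\!]_{2q}^2+\big[\!\big[(\tilde f(Y_m)-\tilde f(\theta_0))_+\big]\!\big]_q\lesssim\gamma .$$

Note that $f\le\tilde f$ and $\tilde f(\theta_0)=f(\theta_0)$. Outside an event of probability $\lesssim n\gamma^q$, we therefore have $|Z_m|\le1$ and $f(Y_m)\le f(\theta_0)+1$ for all $m<n$. The iterates and their average then stay in the ball on which $\tilde f=f$, so the original and modified runs agree.

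The excess loss of the averaged iterate has $L^2$ norm $\lesssim1$ in the modified run, by Lemma 3. In the original run it has $L^2$ norm $\lesssim n$, because $|\ell'|\le1$ makes each step $\lesssim\eta T$ in $L^2(|\cdot|)$. By Cauchy–Schwarz, the modification changes each risk by

$$\lesssim n^{3/2}\gamma^{q/2}\le\gamma^{N+2}\le\gamma^N\mathcal E_n.\qquad∎$$

### A.4 Proof of Proposition 2

Put $g=\varphi'$. The iteration is $\theta\mapsto\theta-\eta g(\theta)+\eta\zeta$, where $\zeta=\sum_rw_ry_r$ satisfies

$$\mathbb E\zeta=0,\qquad\mathbb E\zeta^2=1/b,\qquad\mathbb E\zeta^3=\mu:=\mathbb E\sum_rw_r^3 .$$

This map contracts by the factor $1-\eta/4$, so it has a unique stationary law. Let $m_j$ denote its moments. The contraction gives $\mathbb E\bar\theta_n\to m_1$, and with the Efron–Stein inequality it gives $\operatorname{Var}\bar\theta_n\le16/(bn)$. Therefore

$$\mathcal R_\infty=\varphi(m_1)-\varphi(0)=m_1^2/4+O(|m_1|^3).$$

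**Part (a).** For $\mathcal W_{\rm sgd}$ and $\mathcal W_{\rm sp}$, Lemma 3 and Fatou's lemma give $m_4=O(\gamma^2)$. Also $|\mu|\le b^{-3/2}$. Uniformly in $z$,

$$g(z)=z/2+z^2/8+O(\min\{z^2,z^4\}).$$

Stationarity of the first three moments now gives, with constants independent of $b$ and $B$,

$$\begin{aligned}m_1&=-m_2/4+O(\gamma^2),\\(1-\eta/4)\,m_2+(1/4-\eta/8)\,m_3&=\gamma+O(\gamma^2),\\\big(1-(1-\eta/2)^3\big)\,m_3&=\eta^3\mu+3\eta\gamma\,m_1+O(\eta\gamma^2).\end{aligned}$$

Since $m_2\le m_4^{1/2}$, the first equation shows that $m_1=O(\gamma)$. The other two then give

$$m_3=\tfrac23(1+O(\eta))\,\eta^2\mu+O(\gamma^2),\qquad m_2=\frac\gamma{1-\eta/4}-\tfrac16(1+O(\eta))\,\eta^2\mu+O(\gamma^2).$$

Consequently,

$$\mathcal R_\infty=\frac{\gamma^2}{64(1-\eta/4)^2}-(1+O(\eta))\frac{\gamma\eta^2\mu}{192}+O(\gamma^3).\tag{22}$$

For SGD, $\mu=b^{-2}$, so $\gamma\eta^2\mu=\gamma^3$. For the spike vector, $\mu\ge\omega^3\ge(2b)^{-3/2}$, so $\gamma\eta^2\mu\ge2^{-3/2}\delta\gamma^2$. Since $\gamma^3=\delta\gamma^2/\sqrt b$, part (a) follows for small $\eta$ and large $b$.

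**Part (b).** Let $\beta$ be an independent Bernoulli variable with mean $p$, and put

$$\mathcal W_p=\frac{\mathbf 1}B+\frac\beta{\sqrt p}\Big(\mathcal W_{\rm sp}-\frac{\mathbf 1}B\Big).$$

This vector satisfies (1) for every $p\in(0,1]$. Couple its iteration with SGD of batch size $B$ on the same samples. The two values of $\zeta$ differ by at most $\sqrt{p/b}$ in $L^1$. By contraction, the stationary means differ by at most $4\sqrt{p/b}$.

As $p\to0$, the risk $\mathcal R_\infty(\mathcal W_p)$ therefore tends to that of SGD with batch size $B$. By (22), this limit equals $(1+O(\eta))(b/B)^2\,\mathcal R_\infty(\mathcal W_{\rm sgd})$. Taking $p$ small proves (b). ∎
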